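\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{Assumption}{\textbf{A}\!\!}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\proj}{\mathcal{P}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\tmu}{\tilde{\mu}}
\newcommand{\tps}{\theta_{PS}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\zsgd}{\textsf{ZSGD}}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\allowdisplaybreaks

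\title{Private Performative Prediction on a Reused Panel:\\
Near-Optimal Rates with Arbitrary Individual Responses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A trusted learner repeatedly deploys models in $\RR^d$ to the same $m$ people, drawn independently from a population. Each person responds to the current model in an arbitrary, possibly discontinuous way. The whole sequence of models must be $(\varepsilon,\delta)$-differentially private, with $\varepsilon\le1$. We determine, up to logarithmic factors, how accurately the performative stable solution of the \emph{population} can be learned. Suppose that the risk is $\mu$-strongly convex, the gradients are $L$-Lipschitz in the data and have $k$th moment at most $G^k$ for some $k\ge2$, and the population has Wasserstein sensitivity $\beta<\mu/L$. We attain the mean squared error
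\[
\widetilde{\mathcal O}\Big(\frac{G^2}{(\mu-L\beta)^2}\Big[\frac1m+\min\Big\{1,\frac{\sqrt d}{m\varepsilon}\Big\}^{2-2/k}\Big]\Big),
\]
and a matching lower bound holds for $\delta\le1/(8m)$. For convex risks with bounded gradients on a bounded domain, and with no sensitivity assumption, we find a mixture with stability gap $\widetilde{\mathcal O}(1/\sqrt m+\sqrt d/(m\varepsilon))$, where the standard techniques give $d^{1/4}/\sqrt m$ at best. The obstacle is that reuse biases the gradients: we show that noisy SGD, with clipping and projection switched off, can have squared error of order $\min\{1,\sqrt d/m\}$. We remove this bias by projecting a very noisy estimate from a few unused people onto a zonotope generated by the reused ones.
\end{abstract}

\section{Introduction}
In performative prediction the data distribution depends on the deployed model \citep{perdomo2020performative}. A basic goal is a performative stable (PS) solution, which is a model that is optimal for the distribution it induces. Stochastic gradient descent (SGD) finds one if the risk is strongly convex, the population is not too sensitive to the model, and every step uses a new sample \citep{mendler2020stochastic}. The sensitivity assumption concerns only the population. This matters because a strategic person may jump across a decision boundary while the aggregate moves smoothly; see \citet{jagadeesan2021alternative}.

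\citet{li2024clipped} brought differential privacy (DP) to this problem. In their model a fixed database of $m$ people, which we call a \emph{panel}, responds to every deployment. The whole training history is protected, as it must be, since deployed models are visible. They showed that the clipping bias of projected clipped SGD is amplified by $1/(\mu-L\beta)$, and bounded the effect of the privacy noise with the same factor. Their private guarantees concern the stable solution of the panel, and assume the sensitivity condition for the panel's own distribution. This leaves open what a private learner can find out about the population, under assumptions on the population alone.

Three existing approaches bear on this question. To compare them, take bounded gradients and constant $\varepsilon$. Private estimation of a single mean then has squared error about $1/m+d/m^2$.
\begin{itemize}[leftmargin=*,itemsep=0mm]
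\item \emph{Uniform stability} gives the optimal rates for private convex optimization and saddle point problems \citep{bassily2019private,feldman2020private,bassily2023saddle,asi2024private}. It requires each person's gradient field to be monotone. An individual response can destroy this property.
\item \emph{Transfer theorems} bound the bias of a reused sample by the privacy level $\varepsilon'$ at which it is accessed \citep{dwork2015preserving,bassily2016algorithmic,jung2020new}. The resulting bound $\varepsilon'^2+d/(m\varepsilon')^2$ is never below $\sqrt d/m$.
\item \emph{One-pass methods} give each of $T$ deployments its own batch, which multiplies the term $d/m^2$ by about $T$. This is harmless when a few deployments suffice, but the usual analyses need $T$ to grow with $L/(\mu-L\beta)$. The bound that is free of this ratio, $1/T+dT/m^2$, is again at least $\sqrt d/m$. Private online learning has the corresponding rate $d^{1/4}/\sqrt m$ \citep{kairouz2021practical}.
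\end{itemize}
We show that the rate of a single mean is attainable. Our contributions are the following.
\begin{itemize}[leftmargin=*,itemsep=0mm]
\item We exhibit a \emph{reuse bias} that is separate from clipping bias. On a quadratic problem, noisy SGD without clipping or projection has squared error at least of order $\min\{1,\sqrt d/m\}/(\mu-L\beta)^2$. This holds for all non-overshooting step sizes that halve an initial error, and all noise levels of at least the scale of one gradient (Theorem~\ref{thm:sgd}).
\item We give an algorithm, \zsgd, that attains the minimax error up to logarithmic factors. It needs strong convexity, a population sensitivity $\beta<\mu/L$, and a $k$th moment bound with $k\in[2,\infty]$ (Theorems~\ref{thm:ub} and~\ref{thm:lb}). Thus public deployments and irregular individual responses together cost only logarithmic factors.
\item For convex risks on a bounded domain and an arbitrary distribution map, \zsgd\ finds an approximately stable mixture (Theorem~\ref{thm:mix}). With bounded gradients and constant $\varepsilon$, a gap $\alpha$ takes $\widetilde{\mathcal O}(1/\alpha^2+\sqrt d/\alpha)$ people instead of $\widetilde{\mathcal O}(\sqrt d/\alpha^2)$.
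\item Both upper bounds follow from a general private mechanism for adaptive, bounded, vector-valued mean queries (Theorem~\ref{thm:oracle}). Up to logarithmic factors, its $T$ answers have the sampling error of sample splitting, the privacy error of advanced composition, and a bias that does not grow with $T$.
\end{itemize}

Several ingredients are borrowed. Denoising by projection onto a \emph{public} convex set is due to \citet{nikolov2013geometry}. Randomized multilevel debiasing is from \citet{blanchet2015unbiased} and \citet{asi2021stochastic}, and \citet{ghazi2024sparse} combined these two tools for private optimization with sparse gradients. Amplifying privacy by a secret participation time follows \citet{balle2020checkins} and \citet{feldman2025allocation}. The posterior view of generalization follows \citet{jung2020new}, and \citet{rogers2020guaranteed} use a holdout to check answers computed from reused data. The step that we believe is new is to build the convex set from the \emph{private, already overfitted} panel. We show that this set still nearly contains the population mean, and that projecting onto it is, up to a constant, no more sensitive than averaging.

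Among other related work, \citet{rodemann2026performative} study generalization under performativity without privacy. \citet{farina2026online,farina2026stabilizing} obtain stable mixtures without sensitivity assumptions, also without privacy. Two recent lower bounds do not apply to our mechanism. That of \citet{lyu2025fingerprinting} requires answers to be accurate on the sample as well as on the population. That of \citet{menart2025gradient} counts gradient evaluations, whereas we count people.

\S\ref{sec:setup} describes the model, \S\ref{sec:main} states the rates, and \S\ref{sec:alg} presents the algorithm. All proofs are in the appendix.

\paragraph{Notations.}
$\norm{\cdot}$ is the Euclidean norm, and $\norm{Y}_r=(\EE\norm Y^r)^{1/r}$ for a random vector $Y$. The projection onto a closed convex set $K$ is $\proj_K$, and $\clip_c(g)=g\min\{1,c/\norm g\}$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants. Throughout, $\varepsilon\in(0,1]$, $\delta\in(0,1)$, and all maps are measurable.

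\section{Problem Setup}\label{sec:setup}
Let $\cX\subseteq\RR^d$ be closed and convex. A person has a type $x$, drawn from an unknown law $P$, and responds to a model $\theta$ with the data point $z(\theta;x)$. The law of this point is $\cD(\theta)$. Responses may also use fresh randomness at each deployment. This case reduces to the deterministic one by including in $x$ an independent random seed for every round. For a loss $\ell$ that is differentiable in $\theta$, write
\[
f(\theta;\theta')=\EE_{Z\sim\cD(\theta')}\,\ell(\theta;Z),\qquad
g(\theta;x)=\nabla\ell(\theta;z(\theta;x)),\qquad
F(\theta)=\EE_{x\sim P}\,g(\theta;x).
\]
Gradients act on the first argument and are assumed to commute with the expectation, so $F(\theta)=\nabla f(\theta;\theta)$.

\begin{definition}
A point $\tps\in\cX$ is a PS solution if it minimizes $f(\cdot\,;\tps)$ over $\cX$. The stability gap of the uniform mixture of $\theta_1,\dots,\theta_T$ is
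\[
\mathrm{Gap}=\sup_{\theta\in\cX}\frac1T\sum_{t=1}^T\big[f(\theta_t;\theta_t)-f(\theta;\theta_t)\big].
\]
\end{definition}

The panel consists of $m\ge2$ independent types $x_1,\dots,x_m\sim P$. In round $t=1,\dots,T$, the learner deploys $\theta_t$ and observes $z(\theta_t;x_u)$ for all $u$. It then outputs $\theta_{T+1}$. It has no other access to the types or to the response rule.

\begin{definition}
The learner is $(\varepsilon,\delta)$-DP if, for every response rule, every two panels that differ in one type, and every event $E$, the corresponding laws of $(\theta_1,\dots,\theta_{T+1})$ satisfy $\PP(E)\le e^\varepsilon\PP'(E)+\delta$.
\end{definition}

The following assumptions are used only for accuracy.
\begin{Assumption}\label{a:cvx}
For every $\theta'\in\cX$, the function $f(\cdot\,;\theta')$ is $\mu$-strongly convex on $\cX$.
\end{Assumption}
\begin{Assumption}\label{a:sens}
The map $\nabla\ell(\theta;\cdot)$ is $L$-Lipschitz and $W_1(\cD(\theta),\cD(\theta'))\le\beta\norm{\theta-\theta'}$ for all $\theta,\theta'\in\cX$. Moreover, $\tmu:=\mu-L\beta>0$.
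\end{Assumption}
\begin{Assumption}\label{a:mom}
For some $k\in[2,\infty]$ and $G>0$, we have $\norm{g(\theta;x)}_k\le G$ for every $\theta\in\cX$, where $x\sim P$.
\end{Assumption}
Under A\ref{a:cvx} and A\ref{a:sens} there is a unique PS solution \citep{perdomo2020performative}. The case $k=\infty$ of A\ref{a:mom}, for which we set $1/k=0$, means bounded gradients.

\begin{remark}
Nothing is assumed about the regularity of $\theta\mapsto z(\theta;x)$. For example, let $x$ be uniform on $[0,1]$, and let a person report $\theta$ if $\theta-b\le x<\theta$ and report $x$ otherwise. The population has sensitivity at most $2b$. An individual response jumps by $b$, and the distribution of a finite panel has no finite sensitivity.
\end{remark}

\section{Main Results}\label{sec:main}

\subsection{Reuse Bias of Noisy SGD}
To isolate the effect of reuse, consider the private update of \citet{li2024clipped} with clipping and projection switched off:
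\begin{equation}\label{eq:sgd}
\theta_t=\theta_{t-1}-\gamma_t\big(g(\theta_{t-1};x_{i_t})+\zeta_t\big),\qquad i_t\sim\mathrm{Unif}[m],\quad\zeta_t\sim\mathcal N(0,\sigma^2I).
\end{equation}

\begin{theorem}[Reuse bias]\label{thm:sgd}
Let $d\ge3$ and $\beta\in[0,1)$. There is an instance on $\RR^{d+1}$, with loss $\frac12\norm{\theta-z}^2$ and randomized responses, that satisfies A\ref{a:cvx} and A\ref{a:sens} with $\mu=L=1$, has $\norm{g(\theta;x)-F(\theta)}\le1$, and has the following property. If $\sigma\ge1$, $0<\gamma_t<1/\tmu$ and $\prod_{t\le T}(1-\tmu\gamma_t)\le\frac12$, then \eqref{eq:sgd} started at $\theta_0=\tps$ satisfies
\[
\EE\norm{\theta_T-\tps}^2\gtrsim\frac1{\tmu^2}\min\Big\{1,\frac{\sqrt d}m\Big\}.
\]
\end{theorem}
The proof is in \S\ref{app:sgd}. The condition on the product says that the steps are long enough to halve an initial error. In the instance, people react to their own correlation with the model. These reactions cancel in the population but not in the panel on which the model was trained. More noise weakens the correlation but adds error of its own.

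\subsection{Near-Optimal Rates}
Define
\begin{equation}\label{eq:rate}
\phi=\min\Big\{1,\frac{\sqrt d}{m\varepsilon}\Big\},\qquad\cR=\frac1m+\phi^{\,2-2/k},\qquad\lambda=\log\frac{em}\delta .
\end{equation}
The algorithm \zsgd\ is defined in \S\ref{sec:alg}. It makes fewer than $2m$ deployments.

\paragraph{Strongly Convex Risk}
Our main result is the following pair of bounds.
\begin{theorem}[Upper bound]\label{thm:ub}
\zsgd\ is $(\varepsilon,\delta)$-DP for every fixed choice of step sizes. Under A\ref{a:cvx}--A\ref{a:mom}, with $\gamma_t=2/(\tmu(t+1))$,
\[
\EE\norm{\theta_{T+1}-\tps}^2\lesssim\lambda^8\,\frac{G^2\cR}{(\mu-L\beta)^2}.
\]
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:lb}
Fix $d\ge1$, $k\in[2,\infty]$, $G,\mu,L>0$, $0\le\beta<\mu/L$ and $\delta\le1/(8m)$. For every $(\varepsilon,\delta)$-DP learner there is an instance satisfying A\ref{a:cvx}--A\ref{a:mom} on which
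\[
\EE\norm{\theta_{T+1}-\tps}^2\gtrsim\frac{G^2\cR}{(\mu-L\beta)^2}.
\]
This holds for any number of deployments, and even if only the final output is required to be private.
\end{theorem}
The proofs are in \S\ref{app:ub} and \S\ref{app:lb}. The lower bound is a reduction to private mean estimation, where rates of this form are known \citep{barber2014privacy,bun2017make}. The new content is the upper bound. For $k=\infty$, constant $\varepsilon$ and $d=m$, its dependence on $m$ is $\widetilde{\mathcal O}(m^{-1})$, compared with $m^{-1/2}$ in Theorem~\ref{thm:sgd}.

The two theorems also show that the amplification factor $(\mu-L\beta)^{-2}$, which \citet{li2024clipped} found for one algorithm, is the minimax factor under A\ref{a:cvx}--A\ref{a:mom}. The clipping threshold that attains the rate is of order $G\phi^{-1/k}$ and does not depend on $\beta$.

\paragraph{Convex Risk with Arbitrary Distribution Shift}
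Without A\ref{a:sens} a PS solution need not exist. Following \citet{farina2026online}, we then use a regret bound to obtain a stable mixture.
\begin{theorem}\label{thm:mix}
Suppose that $\cX$ has diameter $D<\infty$, each $f(\cdot\,;\theta')$ is convex, and A\ref{a:mom} holds. Then \zsgd\ with $\gamma_t=D/(T\lambda^4G\sqrt\cR)$ satisfies
\[
\EE[\mathrm{Gap}]\lesssim\lambda^4GD\Big(\frac1{\sqrt m}+\phi^{\,1-1/k}\Big).
\]
\end{theorem}
The proof is in \S\ref{app:ub}. If people do not react to the model, the gap bounds the excess risk of the average iterate. For $k=\infty$ the bound is therefore, up to logarithmic factors, the optimal rate of static private convex optimization \citep{bassily2019private}. In that static case, Theorem~\ref{thm:mix} publishes every iterate and needs only the \emph{population} risk to be convex.

\section{Removing the Reuse Bias}\label{sec:alg}
We first solve a problem in adaptive data analysis. An \emph{analyst}, whose coins are independent of the panel, asks queries $q_1,q_2,\dots$. Each query maps types to the unit ball of $\RR^d$ and may depend on the earlier answers. Write $\bar q_t=\EE_{x\sim P}\,q_t(x)$. The analyst is \emph{$p$-bounded}, for $p\in(0,1]$, if it always asks queries with $\EE_{x\sim P}\norm{q_t(x)}\le p$. Every analyst is $1$-bounded. A mechanism is $(\varepsilon,\delta)$-DP if the view of every analyst is.

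\paragraph{The Zonotope Mechanism}
The mechanism holds two disjoint groups $\sA$ and $\sB$ of $M$ people each and answers up to $n$ queries. Set
\[
r=\log\frac1\delta,\qquad\sigma_{\sA}=\max\Big\{\sqrt r,\frac{12r}{\varepsilon\sqrt n}\Big\},\qquad\sigma_{\sB}=\frac{13\sqrt{nr}}{M\varepsilon}.
\]
Each $u\in\sA$ receives a secret, independent slot $\tau_u\sim\mathrm{Unif}[n]$. Given the $i$th query, the mechanism draws independent $\zeta_i,\zeta_i'\sim\mathcal N(0,I)$ and computes
\begin{align}
a_i&=\frac nM\Big(\sum_{u\in\sA:\,\tau_u=i}q_i(x_u)+\sigma_{\sA}\zeta_i\Big),\label{eq:a}\\
K_i&=\Big\{\frac1M\sum_{u\in\sB}w_u\,q_i(x_u):\ w\in[0,3]^{\sB}\Big\},\label{eq:K}\\
Y_i&=\proj_{K_i}(a_i)+\sigma_{\sB}\zeta_i'.\label{eq:Y}
\end{align}
It answers $Y_i$. The projection is a least squares problem with box constraints.

\begin{lemma}\label{lem:zono}
Let $\delta\le\min\{e^{-2},M^{-2}\}$. The zonotope mechanism is $(\varepsilon,\delta)$-DP. For independent types from $P$, every $p$-bounded analyst and every $i\le n$,
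\[
\EE\norm{Y_i-\bar q_i}^2\lesssim n\Big(\frac{\sqrt r\,p}M+\frac{r^2d}{M^2\varepsilon^2}\Big).
\]
\end{lemma}
The proof is in \S\ref{app:zono}. Neither group's average would do on its own. The vector $a_i$ uses each person once, but its noise has squared norm at least of order $dn^2/M^2$. The average over $\sB$ needs much less noise, but it can be biased. Three properties of the zonotope $K_i$ let us combine them.
\begin{enumerate}[label=(\roman*),itemsep=0mm]
\item Privacy changes the posterior law of each type by a bounded factor. So \emph{some} bounded weights undo the overfitting, and $K_i$ nearly contains $\bar q_i$. The learner does not need to know these weights.
\item The Gaussian width of $K_i$ is bounded independently of $d$. So the projection removes most of the noise in $a_i$.
\item Replacing one person moves the projection by at most $6/M$.
\end{enumerate}

\paragraph{Debiasing}
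The error in Lemma~\ref{lem:zono} grows with $n$, and SGD cannot average it out if it is systematic. We therefore correct frequent rough answers by occasional accurate ones. Let $T=2^J$ be the number of queries and put $M=\lfloor m/(2J+2)\rfloor$. If $M=0$, answer zero. Otherwise run $J+1$ zonotope mechanisms on disjoint groups, each with privacy parameters $\varepsilon$ and $\min\{\delta,e^{-2},m^{-2}\}$. Copy $j\in\{0,\dots,J\}$ has capacity
\[
n_j=6\cdot2^{J-j}+\lceil2\log_2m\rceil,
\]
and returns zero once its capacity is used up. In round $t$, draw an independent $N_t\in\{0,\dots,J\}$ with $\PP(N_t\ge j)=2^{-j}$. Send $q_t$ to the copies $j\le N_t$, obtain their answers $Y_t^j$, and release
\begin{equation}\label{eq:mlmc}
y_t=Y_t^0+\sum_{j=1}^{N_t}2^j\big(Y_t^j-Y_t^{j-1}\big).
\end{equation}

\begin{theorem}[Private oracle]\label{thm:oracle}
The mechanism \eqref{eq:mlmc} is $(\varepsilon,\delta)$-DP. Let the types be independent draws from $P$, let the analyst be $p$-bounded, and let $\cF_t$ be its view before the $t$th answer. Then for every $t\le T$,
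\[
\big\lVert\EE[y_t\mid\cF_t]-\bar q_t\big\rVert_2\lesssim\alpha,\qquad
\norm{y_t-\bar q_t}_2\lesssim\sqrt T\,\alpha,
\]
where $\alpha=\Lambda^2\sqrt{p/m}+\Lambda^3\sqrt d/(m\varepsilon)$ and $\Lambda=\log(emT/\delta)$.
\end{theorem}
The proof is in \S\ref{app:oracle}. Up to logarithmic factors, $\alpha$ is the error of answering one non-adaptive query with the whole panel and the whole privacy budget.

\paragraph{The \zsgd\ Algorithm}
Let $T=2^{\lceil\log_2m\rceil}$, $H=\lceil k^{-1}\log_2(1/\phi)\rceil$ and $c_h=2^hG$. Run $H+1$ copies of the oracle \eqref{eq:mlmc} on disjoint groups of $\lfloor m/(H+1)\rfloor$ people. Start from any fixed $\theta_1\in\cX$. For $t=1,\dots,T$:
\begin{enumerate}[itemsep=0mm]
\item \textbf{Deploy} $\theta_t$, and split the clipped gradient into the layers
\[
q_t^0(x)=\frac{\clip_{c_0}(g(\theta_t;x))}{c_0},\qquad
q_t^h(x)=\frac{\clip_{c_h}(g(\theta_t;x))-\clip_{c_{h-1}}(g(\theta_t;x))}{c_h}\quad(1\le h\le H).
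\]
\item \textbf{Query} copy $h$ with $q_t^h$ and call its answer $y_t^h$. Put $\hat g_t=\sum_{h=0}^Hc_hy_t^h$.
\item \textbf{Update} $\theta_{t+1}=\proj_\cX(\theta_t-\gamma_t\hat g_t)$.
\end{enumerate}
Only responses to deployed models are used. For bounded gradients, $H=0$ and there is a single layer.

\paragraph{Conclusions.}
Under A\ref{a:cvx}--A\ref{a:mom}, the stable solution of a population can be learned privately from a reused panel as accurately as a single mean, up to the factor $1/(\mu-L\beta)$ and logarithms. We have not optimized the logarithms or the number of deployments, and we report no experiments. The model excludes responses that depend on earlier deployments or on other people's types. Theorem~\ref{thm:sgd} concerns the recursion \eqref{eq:sgd} only and does not cover runs in which clipping or projection is active.

\appendix

\section{Useful Facts}
We use three published inequalities.
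\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item \citep{bun2016concentrated} Suppose that $n$ adaptively chosen statistics of Euclidean sensitivity $s$ are each released with $\mathcal N(0,\sigma^2I)$ noise. The result is $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP with $\rho=ns^2/(2\sigma^2)$.
\item \citep{rio2009moment} Real martingale differences satisfy $\norm{\sum_iD_i}_r^2\le(r-1)\sum_i\norm{D_i}_r^2$ for $r\ge2$.
\item \citep{nelson1973free} For $r\ge2$, the Ornstein--Uhlenbeck operator with correlation $\varrho=(r-1)^{-1/2}$ is a contraction from Gaussian $L^2$ to $L^r$. It fixes constants and maps $e^{s\xi-s^2/2}$ to $e^{\varrho s\xi-\varrho^2s^2/2}$. Hence, for $\xi\sim\mathcal N(0,1)$,
\[
\norm{e^{s\xi-s^2/2}-1}_r^2\le e^{(r-1)s^2}-1.
\]
\end{enumerate}
We also use that $y=\proj_K(a)$ satisfies $\ip{a-y}{y'-y}\le0$ for all $y'\in K$.

\section{Proof of Lemma~\ref{lem:zono}}\label{app:zono}
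The proof rests on the next two lemmas, which are proved in \S\ref{app:sens} and \S\ref{app:cover}.

\begin{lemma}[Sensitivity]\label{lem:sens}
Let $C,S,S'\subset\RR^d$ be nonempty compact convex sets. For every $a\in\RR^d$,
\[
\norm{\proj_{C+S}(a)-\proj_{C+S'}(a)}\le\max_{s\in S,\,s'\in S'}\norm{s-s'}.
\]
\end{lemma}

\begin{lemma}[Coverage]\label{lem:cover}
Let $x_1,\dots,x_M\sim P$ be independent, and let $W$ be the output of an $(\varepsilon,\delta)$-DP algorithm applied to them. Let $q$ be a query determined by $W$, with $\norm{q}\le1$ and $\EE_{x\sim P}\norm{q(x)}\le p$. Let $K=\{M^{-1}\sum_uw_uq(x_u):w\in[0,3]^M\}$. Then
\[
\EE\dist(\bar q,K)^2\le\frac{6p}M+2\delta,\qquad\EE\norm{q(x_u)}\le3p+\delta\quad\text{for every }u.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:zono}]
By padding with zero queries, we may assume that exactly $n$ queries are asked. Note that $r\ge2$.

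\emph{Privacy for a member of $\sB$.}
Fix the types and slots in $\sA$, the noises $\zeta_i$, and the analyst's coins. Then $q_i$ and $a_i$ are functions of $Y_1,\dots,Y_{i-1}$. Replacing one member of $\sB$ replaces one segment in the Minkowski sum \eqref{eq:K}, and both segments lie in the ball of radius $3/M$. By Lemma~\ref{lem:sens}, $\proj_{K_i}(a_i)$ has sensitivity at most $6/M$. So (F1) applies with $\rho=18\varepsilon^2/(169r)\le\varepsilon^2/(9r)$, and $\rho+2\sqrt{\rho r}\le\varepsilon$.

\emph{Privacy for a member $u$ of $\sA$.}
Fix all other types and slots, the noises $\zeta_i'$, and the analyst's coins. The view is then a function of $(a_1,\dots,a_n)$, and $q_i$ is a function of $a_1,\dots,a_{i-1}$. Let $\PP_1$ be the law of $(a_1,\dots,a_n)$. Let $\PP_0$ be its law when the term of $u$ is deleted from \eqref{eq:a}. This law does not depend on $x_u$. Given $\tau_u=i$, only the $i$th conditional law differs from that under $\PP_0$. Therefore
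\[
R:=\frac{d\PP_1}{d\PP_0}=\frac1n\sum_{i=1}^nR_i,\qquad
R_i=\exp\Big(\frac{\ip{q_i(x_u)}{\zeta_i}}{\sigma_\sA}-\frac{\norm{q_i(x_u)}^2}{2\sigma_\sA^2}\Big),
\]
where the $\zeta_i$ are the independent Gaussian noises under $\PP_0$. Under $\PP_0$ the variables $R_i-1$ are martingale differences. Since $\sigma_\sA^2\ge r$, (F3) applied conditionally on the past gives $\norm{R_i-1}_r^2\le2r/\sigma_\sA^2$. By (F2),
\[
\norm{R-1}_r\le\frac{\sqrt2\,r}{\sigma_\sA\sqrt n}\le\frac{\sqrt2\,\varepsilon}{12}\le\frac{\varepsilon'}e,\qquad\varepsilon':=\frac\varepsilon3 .
\]
Using $(|y|-\varepsilon')_+\le\varepsilon'(|y|/\varepsilon')^r$, we obtain for every event $E$
\[
|\PP_1(E)-\PP_0(E)|\le\varepsilon'\PP_0(E)+\EE_0(|R-1|-\varepsilon')_+\le\varepsilon'\PP_0(E)+\delta/3 .
\]
The same holds for the law $\PP_1'$ under any other value of $x_u$. As $(1+\varepsilon')/(1-\varepsilon')\le1+\varepsilon\le2$, it follows that $\PP_1(E)\le e^\varepsilon\PP_1'(E)+\delta$. In both privacy arguments, averaging over the fixed coins preserves the inequality.

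\emph{Accuracy.}
Fix $i$ and drop it from the notation. Write $a=b+\sigma\zeta$, where $\sigma=n\sigma_\sA/M$. The number $N$ of people in slot $i$ is $\mathrm{Bin}(M,1/n)$. Given all slots and the view before the $i$th answer, their types are independent with law $P$. Since $\EE_{x\sim P}\norm{q(x)}^2\le p$ and $\norm{\bar q}\le p$,
\[
\EE\norm{b-\bar q}^2\le\frac{n^2}{M^2}\big(p\,\EE N+p^2\operatorname{Var}N\big)\le\frac{2pn}M .
\]
That view is $(\varepsilon,\delta)$-DP as a function of the types in $\sB$, so Lemma~\ref{lem:cover} applies. With $y^\star=\proj_K(\bar q)$, we get
\begin{equation}\label{eq:ystar}
\EE\norm{y^\star-\bar q}^2+\EE\norm{b-y^\star}^2\lesssim pn/M+\delta .
\end{equation}
Let $y=\proj_K(a)$. The noise $\zeta$ is independent of $b$, $q$ and the types in $\sB$. Nonexpansiveness of the projection gives
\begin{equation}\label{eq:first}
\EE\norm{y-y^\star}^2\le\EE\norm{b-y^\star}^2+d\sigma^2 .
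\end{equation}
The projection inequality also gives $\norm{y-y^\star}^2\le\ip{b-y^\star+\sigma\zeta}{y-y^\star}$, and hence
\[
\norm{y-y^\star}^2\le\norm{b-y^\star}^2+2\sigma\ip\zeta{y-y^\star}.
\]
Here $\EE\ip\zeta{y^\star}=0$, and
\[
\EE\ip\zeta y\le\EE\max_{y'\in K}\ip\zeta{y'}=\frac3M\sum_{u\in\sB}\EE\ip\zeta{q(x_u)}_+=\frac3{M\sqrt{2\pi}}\sum_{u\in\sB}\EE\norm{q(x_u)}.
\]
By the second part of Lemma~\ref{lem:cover},
\begin{equation}\label{eq:second}
\EE\norm{y-y^\star}^2\le\EE\norm{b-y^\star}^2+3\sigma(3p+\delta).
\end{equation}
If $\sigma_\sA=\sqrt r$, use \eqref{eq:second} with $\sigma=n\sqrt r/M$. Otherwise use \eqref{eq:first} with $d\sigma^2=144nr^2d/(M\varepsilon)^2$. The noise in \eqref{eq:Y} adds $d\sigma_\sB^2=169nrd/(M\varepsilon)^2$. Combining these bounds with \eqref{eq:ystar} proves the claim, because $\delta\le M^{-2}$ makes every term containing $\delta$ at most a constant times $nr^2d/(M\varepsilon)^2$.
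\end{proof}

\subsection{Proof of Lemma~\ref{lem:sens}}\label{app:sens}
Write the two projections as $y=c+s$ and $y'=c'+s'$, with $c,c'\in C$, $s\in S$ and $s'\in S'$. Since $c'+s\in C+S$ and $c+s'\in C+S'$,
\[
\ip{a-y}{c'-c}\le0,\qquad\ip{a-y'}{c-c'}\le0 .
\]
Adding these gives $\ip{y-y'}{c-c'}\le0$. Hence $\norm{y-y'}^2\le\ip{y-y'}{s-s'}\le\norm{y-y'}\norm{s-s'}$.\qed

\subsection{Proof of Lemma~\ref{lem:cover}}\label{app:cover}
Fix $u$ and let $V_u=(W,x_1,\dots,x_{u-1})$. Let $\nu_1$ be the law of $(V_u,x_u)$, and let $\nu_0$ be the product of its two marginals. Let $W'$ be the output when $x_u$ is replaced by an independent copy. Then $(W',x_1,\dots,x_{u-1},x_u)$ has law $\nu_0$. Applying DP conditionally on all types and on the copy gives
\[
\nu_0(E)\le3\nu_1(E)+\delta,\qquad\nu_1(E)\le3\nu_0(E)+\delta
\]
for all events $E$, since $e^\varepsilon\le3$. Integrating the second inequality over the level sets of $\norm{q(x)}\in[0,1]$ gives $\EE\norm{q(x_u)}\le3p+\delta$.

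Let $\nu=\min\{\nu_0,3\nu_1\}$, the minimum of the two measures. By the first inequality, $\nu_0-\nu$ has mass at most $\delta$. Define
\[
w_u=\frac{d\nu}{d\nu_1}(V_u,x_u)\in[0,3],\qquad\kappa_u=\frac{d\nu}{d\nu_0}\in[0,1].
\]
The measures $\nu_0$ and $\nu_1$ have the same first marginal. Hence
\[
e_u:=\EE[w_uq(x_u)\mid V_u]=\int\kappa_u(V_u,x)\,q(x)\,P(dx).
\]
It follows that $\norm{e_u-\bar q}\le\int(1-\kappa_u(V_u,x))P(dx)\le1$, and so $\EE\norm{e_u-\bar q}^2\le\delta$. Moreover,
\[
\EE\norm{w_uq(x_u)}^2\le3\int\norm q\,d\nu\le3\int\norm q\,d\nu_0\le3p .
\]
The vector $w_uq(x_u)-e_u$ is a function of $V_{u+1}$ and has mean zero given $V_u$. These vectors are therefore orthogonal in $L^2$, and
\[
\EE\Big\lVert\frac1M\sum_uw_uq(x_u)-\bar q\Big\rVert^2
\le2\,\EE\Big\lVert\frac1M\sum_u(w_uq(x_u)-e_u)\Big\rVert^2+\frac2M\sum_u\EE\norm{e_u-\bar q}^2
\le\frac{6p}M+2\delta .
\]
The weighted average on the left belongs to $K$.\qed

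\section{Proof of Theorem~\ref{thm:oracle}}\label{app:oracle}
If $M=0$, then $m\lesssim\Lambda$, so $\alpha\gtrsim1$ and the zero answers satisfy the claim. Assume $M\ge1$.

A person belongs to at most one copy. From the viewpoint of that copy, the original analyst, the variables $N_t$ and the other copies together form an analyst. Privacy follows from Lemma~\ref{lem:zono}.

For accuracy, draw in advance the slots and the noises of every copy. Let $\mathcal G_t$ be generated by these variables, the panel, the analyst's coins and $N_1,\dots,N_{t-1}$. For \emph{every} $j$, let $Y_t^j$ be the answer that copy $j$ would give if it were sent $q_t$ in round $t$. Then $Y_t^j$ is $\mathcal G_t$-measurable and $N_t$ is independent of $\mathcal G_t$. So \eqref{eq:mlmc} telescopes in conditional expectation:
\begin{equation}\label{eq:tele}
\EE[y_t\mid\mathcal G_t]=Y_t^J .
\end{equation}

Condition on $N_1,\dots,N_{t-1}$. This fixes the number of earlier calls to copy $j$. If that number is less than $n_j$, Lemma~\ref{lem:zono} applies to the analyst that makes these calls and then asks $q_t$. Otherwise $Y_t^j=0$ and the error is at most one. The number of calls is binomial with mean at most $2^{J-j}\le n_j/6$, so the second case has probability at most $(e/6)^{n_j}\le m^{-2}$. Since $M\gtrsim m/\Lambda$ and $r\lesssim\Lambda$,
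\[
\norm{Y_t^j-\bar q_t}_2^2\lesssim n_j\Big(\frac{\Lambda^{3/2}p}m+\frac{\Lambda^4d}{m^2\varepsilon^2}\Big)\le\frac{n_j\alpha^2}{\Lambda^2}.
\]
We have $n_J\lesssim\Lambda$ and $\cF_t\subseteq\mathcal G_t$. The bias bound thus follows from \eqref{eq:tele} and Jensen's inequality. For the second bound, independence of $N_t$ and Minkowski's inequality give
\[
\norm{y_t-\bar q_t}_2\le\norm{Y_t^0-\bar q_t}_2+\sum_{j=1}^J2^{j/2}\norm{Y_t^j-Y_t^{j-1}}_2
\lesssim\frac\alpha\Lambda\sum_{j=0}^J\sqrt{2^jn_j}.
\]
The last sum is at most a constant times $(J+1)\sqrt T+\sqrt{T\Lambda}\lesssim\Lambda\sqrt T$.\qed

\section{Proofs of Theorems~\ref{thm:ub} and~\ref{thm:mix}}\label{app:ub}
Every layer satisfies $\norm{q_t^h}\le1$, whatever the responses are. Each person belongs to at most one oracle, and the rest of \zsgd\ is an analyst for that oracle. The models are functions of this analyst's view. So \zsgd\ is $(\varepsilon,\delta)$-DP by Theorem~\ref{thm:oracle}.

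In this section, $\cF_t$ is generated by the answers of all oracles before round $t$, and $\Delta=\lambda^4G\sqrt\cR$.

\begin{lemma}\label{lem:grad}
Suppose that A\ref{a:mom} holds and $\sqrt d\le m\varepsilon$. Let $b_t=\EE[\hat g_t\mid\cF_t]-F(\theta_t)$. There is an absolute constant $C$ such that $\norm{b_t}_2\le C\Delta$ and $\norm{\hat g_t}_2\le C\sqrt T\Delta$ for all $t\le T$.
\end{lemma}
\begin{proof}
For $h\ge1$, the inequality $(s-c)_+\le s^2/(4c)$ gives
\[
\EE_{x\sim P}\norm{q_t^h(x)}\le\frac{\EE_{x\sim P}(\norm{g(\theta_t;x)}-c_{h-1})_+}{c_h}\le\frac{G^2}{4c_{h-1}c_h}\le4^{-h}.
\]
So the analyst of oracle $h$ is $4^{-h}$-bounded, and this is also true for $h=0$. As $\phi\ge1/m$, we have $H+1\le m$ and $H+1\lesssim\lambda$. Each oracle therefore holds $\gtrsim m/\lambda$ people and has $\Lambda\lesssim\lambda$. Its parameter in Theorem~\ref{thm:oracle} satisfies
\[
\alpha_h\lesssim\lambda^{5/2}2^{-h}/\sqrt m+\lambda^4\phi .
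\]
Since $G\phi^{-1/k}\le c_H\le2G\phi^{-1/k}$,
\[
\sum_{h=0}^Hc_h\alpha_h\lesssim\frac{\lambda^{7/2}G}{\sqrt m}+\lambda^4c_H\phi\lesssim\Delta .
\]
The layers telescope: $\sum_hc_hq_t^h(x)=\clip_{c_H}(g(\theta_t;x))$. The population mean of this vector has norm at most $G$. It differs from $F(\theta_t)$ by at most $G^k/c_H^{k-1}\le G\phi^{1-1/k}$ if $k<\infty$, and it equals $F(\theta_t)$ if $k=\infty$.

The $\sigma$-field $\cF_t$ is contained in the view of each oracle's analyst. Theorem~\ref{thm:oracle}, with Jensen's and Minkowski's inequalities, now gives $\norm{b_t}_2\lesssim\Delta$ and $\norm{\hat g_t}_2\lesssim G+\sqrt T\Delta$. Finally, $G\le\sqrt T\Delta$ because $T\ge m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ub}]
Strong convexity and the optimality of $\tps$ give $\ip{\nabla f(\theta;\tps)}{\theta-\tps}\ge\mu\norm{\theta-\tps}^2$ on $\cX$. By A\ref{a:sens}, $\norm{F(\theta)-\nabla f(\theta;\tps)}\le L\beta\norm{\theta-\tps}$. Hence
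\begin{equation}\label{eq:mono}
\ip{F(\theta)}{\theta-\tps}\ge\tmu\norm{\theta-\tps}^2,\qquad\theta\in\cX .
\end{equation}
In particular, $\norm{\theta-\tps}\le G/\tmu$ on $\cX$. This proves the bound when $\sqrt d>m\varepsilon$, since then $\cR\ge1$.

Otherwise let $e_t=\EE\norm{\theta_t-\tps}^2$. By nonexpansiveness, \eqref{eq:mono} and Lemma~\ref{lem:grad},
\begin{align*}
e_{t+1}&\le(1-2\tmu\gamma_t)e_t+2\gamma_tC\Delta\sqrt{e_t}+\gamma_t^2TC^2\Delta^2\\
&\le(1-\tmu\gamma_t)e_t+\big(\gamma_t/\tmu+\gamma_t^2T\big)C^2\Delta^2 .
\end{align*}
Insert $\gamma_t=2/(\tmu(t+1))$ and multiply by $t(t+1)$ to get
\[
t(t+1)e_{t+1}\le(t-1)t\,e_t+(2t+4T)C^2\Delta^2/\tmu^2 .
\]
Summing over $t=1,\dots,T$ yields $e_{T+1}\le5C^2\Delta^2/\tmu^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mix}]
By convexity, $T\cdot\mathrm{Gap}\le\sup_{\theta\in\cX}\sum_t\ip{F(\theta_t)}{\theta_t-\theta}$. This is at most $TGD$, which settles the case $\sqrt d>m\varepsilon$.

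Otherwise write $F(\theta_t)=\hat g_t-b_t-\xi_t$, where $\xi_t=\hat g_t-\EE[\hat g_t\mid\cF_t]$, and let $\gamma=D/(T\Delta)$. Expanding $\norm{\theta_{t+1}-\theta}^2$ and summing gives, for all $\theta\in\cX$,
\[
\sum_t\ip{\hat g_t}{\theta_t-\theta}\le\frac{D^2}{2\gamma}+\frac\gamma2\sum_t\norm{\hat g_t}^2 .
\]
By Lemma~\ref{lem:grad}, the right side has expectation $\lesssim TD\Delta$. The terms $b_t$ contribute at most $D\sum_t\EE\norm{b_t}\lesssim TD\Delta$. Lastly,
\[
\sum_t\ip{\xi_t}{\theta-\theta_t}\le\sum_t\ip{\xi_t}{\theta_1-\theta_t}+D\Big\lVert\sum_t\xi_t\Big\rVert .
\]
The first sum has mean zero. The $\xi_t$ are martingale differences, so the second term has mean at most $D(\sum_t\norm{\hat g_t}_2^2)^{1/2}\lesssim TD\Delta$. Thus $\EE[\mathrm{Gap}]\lesssim D\Delta$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lb}}\label{app:lb}
Let $\cX$ be the ball of radius $G/(2\tmu)$ centered at the origin. For types $x\in\RR^d$ with $\norm x_k\le1$, take
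\[
\ell(\theta;z)=\frac\mu2\norm\theta^2-L\ip\theta z,\qquad z(\theta;x)=\beta\theta+\frac G{2L}x .
\]
Then $g(\theta;x)=\tmu\theta-Gx/2$, assumptions A\ref{a:cvx}--A\ref{a:mom} hold, and $\tps=G\,\EE x/(2\tmu)$.

We apply the fingerprinting argument of \citet{bun2017make}. Draw $\xi$ uniformly from $[-1,1]^d$. Given $\xi$, let $x=\pi^{-1/k}bs/\sqrt d$. Here $b\sim\mathrm{Bernoulli}(\pi)$ for a parameter $\pi\in(0,1]$, and $s\in\{\pm1\}^d$ is independent of $b$ and has independent coordinates with mean $\xi$. Then $\norm x_k\le1$ and $\EE[x\mid\xi]=\pi^{1-1/k}\xi/\sqrt d$. Rescale the learner's output and project it onto $[-1,1]^d$ to get a private estimator $\hat\xi$. With $R=\EE\norm{\hat\xi-\xi}^2$, and averaging over $\xi$,
\begin{equation}\label{eq:red}
\EE\norm{\theta_{T+1}-\tps}^2\ge\frac{G^2}{4\tmu^2}\,\pi^{2-2/k}\,\frac Rd .
\end{equation}
For $\pi=1$, the Bayes risk of a Bernoulli mean under the uniform prior gives $R/d\ge2/(3(m+2))$. This yields the term $1/m$.

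Now take $\pi=\phi/12$. Let $h_j(\xi_j)=\EE[\hat\xi_j\mid\xi_j]$, which is a polynomial. Differentiating the likelihood and then integrating by parts gives
\[
\EE\Big[(\hat\xi_j-\xi_j)\sum_ub_u(s_{uj}-\xi_j)\Big]=\EE\big[(1-\xi_j^2)h_j'(\xi_j)\big]=2\,\EE[\xi_j\hat\xi_j]\ge\frac13-\EE(\hat\xi_j-\xi_j)^2 .
\]
With $Z_u=\ip{\hat\xi-\xi}{s_u-\xi}$, summing over $j$ gives $\sum_u\EE[b_uZ_u]\ge d/3-R$.

Define $Z_u'$ in the same way, but with the estimator run after replacing $x_u$ by a conditionally independent copy given $\xi$. Conditionally on $b_u=1$, the variable $Z_u'$ has mean zero and second moment at most $R$. Also $|Z_u|,|Z_u'|\le4d$. Applying DP to the positive and negative parts gives
\[
\EE[Z_u\mid b_u=1]\le\sinh(\varepsilon)\,\EE\big[|Z_u'|\mid b_u=1\big]+8d\delta\le2\varepsilon\sqrt R+8d\delta .
\]
Therefore
\[
\frac d3-R\le m\pi\big(2\varepsilon\sqrt R+8d\delta\big)\le\frac{\sqrt{dR}}6+\frac d{12},
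\]
which forces $R\ge d/9$. By \eqref{eq:red} this yields the term $\phi^{2-2/k}$. Choose the value of $\pi$ that gives the larger bound, and then a value of $\xi$ for which the error is at least its average.\qed

\section{Proof of Theorem~\ref{thm:sgd}}\label{app:sgd}
\emph{The instance.}
Write vectors in $\RR^d\times\RR$ as $\theta=(\theta',\theta'')$. Let $x$ be uniform on the unit sphere of $\RR^d$. The response is $z=\beta\theta+v$, where a fresh fair coin chooses between
\[
v=(x,0)\qquad\text{and}\qquad v=(0,\sgn\ip{\theta'}x).
\]
If $\theta'=0$, a fixed unit vector is used in its place. The law of $v$ has mean zero and does not depend on $\theta$. Hence A\ref{a:cvx} and A\ref{a:sens} hold with $\tmu=1-\beta$. Moreover $g=\tmu\theta-v$, $F(\theta)=\tmu\theta$ and $\tps=0$.

\emph{Unrolling the recursion.}
Let $v_t$ be the value of $v$ in step $t$, and define
\[
a_t=\tmu\gamma_t\prod_{s=t+1}^T(1-\tmu\gamma_s),\qquad A_t=\sum_{s\le t}a_s,\qquad Q=\sum_{t\le T}a_t^2,\qquad S_t=\sum_{s\le t}a_s(v_s-\zeta_s).
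\]
Then $\theta_t$ is a positive multiple of $S_t$, and $\tmu\theta_T=S_T$. Also $\frac12\le A_T\le1$ and $Q\le1$. Put $\varrho^2=1/m+d\sigma^2Q$ and $\psi=\sqrt d/m$.

Fix $t\ge1$. Let $W_u$ be the sum of $a_s$ over the steps $s\le t$ in which person $u$ was drawn and the coin chose $(x_u,0)$. The vector $W$ is independent of the types. The first block $S_t'$ equals $\sum_uW_ux_u$ plus an independent Gaussian vector with covariance $\sigma^2\sum_{s\le t}a_s^2\,I$. Direct computation gives
\[
\sum_uW_u\le1,\qquad\EE\sum_uW_u=\frac{A_t}2,\qquad\frac{A_t^2}{4m}\le\EE\sum_uW_u^2\le Q+\frac1m .
\]
At $t=T$ this shows
\begin{equation}\label{eq:block1}
\EE\norm{S_T'}^2\ge\varrho^2/16 .
\end{equation}

\emph{Bias of the last coordinate.}
Let $e$ be a unit vector. For $d\ge3$, the density of $|\ip ex|$ is nonincreasing, and Markov's inequality gives $\PP(|\ip ex|\le\sqrt{2/d})\ge\frac12$. So for $s\ge0$,
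\[
\PP\big(|\ip ex|<s/\sqrt d\big)\ge\tfrac12\min\{1,s/\sqrt2\}\ge\frac s{3(1+s)} .
\]
Write $S_t'=W_ux_u+U_u$. Given $W$, the vector $U_u$ is independent of $x_u$, and its second moment is at most $B^2:=\sum_{u'}W_{u'}^2+d\sigma^2Q$. By the symmetry of $x_u$, the last display and Jensen's inequality,
\[
\EE\big[\sgn\ip{S_t'}{x_u}\mid W\big]=\PP\big(|\ip{U_u}{x_u}|<W_u\mid W\big)\ge\frac{\sqrt d\,W_u}{3(B+\sqrt d\,W_u)} .
\]
Average over $u$. Apply the Cauchy--Schwarz inequality first to the sum over $u$, using $\sum_uW_u\le1$, and then to the expectation. This gives
\[
\EE v_{t+1}''\ge\frac\psi6\,\EE\frac{(\sum_uW_u)^2}{B+\sqrt d\sum_uW_u^2}\ge\frac\psi6\cdot\frac{A_t^2/4}{\EE B+\sqrt d\,(Q+1/m)} .
\]
Since $\sigma\ge1$, we have $\EE B\le\sqrt2\varrho$ and $\sqrt d\,Q\le\varrho$. Therefore
\[
\EE v_{t+1}''\ge\frac{A_t^2\,\psi}{72(\varrho+\psi)} .
\]
This also holds for $t=0$, where both sides vanish.

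\emph{Conclusion.}
If $Q\ge1/48$ or $\varrho^2\ge\min\{1,\psi\}$, then \eqref{eq:block1} proves the theorem. Suppose that neither holds. From $A_{t+1}^3-A_t^3\le3a_{t+1}A_t^2+3a_{t+1}^2$ we get $\sum_{t<T}a_{t+1}A_t^2\ge\frac1{24}-Q\ge\frac1{48}$. Hence
\[
\EE S_T''=\sum_{t<T}a_{t+1}\EE v_{t+1}''\gtrsim\frac\psi{\varrho+\psi}\ge\frac12\sqrt{\min\{1,\psi\}} .
\]
The theorem follows from $\tmu^2\,\EE\norm{\theta_T}^2\ge(\EE S_T'')^2$.\qed

\end{document}
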